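# Accelerated Federated Finite-Sum Optimization with a Fourth-Root Cost of Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers strongly convex finite-sum optimization over $W$ workers with $J$ samples each, where a fraction $\alpha<1/2$ of the workers is Byzantine. The Byrd-SAGA method of Wu, Ling, Chen and Giannakis is guaranteed to approach the solution after about $J^2\kappa^2$ gradient evaluations per worker, where $\kappa$ is the condition number. For convex smooth sample losses, we reach an order-optimal learning error with
$$\tilde O\Big(J+\sqrt\kappa+\sqrt{J\kappa/W}+J^{3/4}(\alpha\kappa)^{1/4}\Big)$$
evaluations per worker and $\tilde O(\sqrt\kappa)$ communication rounds, both in expectation. The first three terms form the accelerated parallel rate without attacks, so the attackers cause only an additive delay. The master node scores the workers by cyclic monotonicity inequalities along the trajectory. It needs neither trusted data nor function values.

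## I. Introduction

In federated learning, a master node trains a model from messages sent by workers that keep their data private. Byzantine workers may send arbitrary messages, and can hide them in the sampling noise of the honest ones. Wu et al. [1] proposed to reduce this noise with SAGA before taking a geometric median. Their main theorem gives linear convergence to a squared distance $O(C_\alpha^2\delta^2/\mu^2)$ from the solution, with $O(C_\alpha J^2\kappa^2)$ iterations per constant-factor reduction. Here $\mu$ is the strong convexity constant, $\delta^2$ bounds the variation among honest workers, and $C_\alpha=(2-2\alpha)/(1-2\alpha)$.

Later work improved both quantities. Bucketing [2] and nearest neighbor mixing [3] give errors proportional to $\alpha$, and an error of order $\frac{\alpha}{1-2\alpha}\delta^2/\mu^2$ is unavoidable [4]. Byz-VR-MARINA [5] and BR-LSVRG [6] are faster variance-reduced methods, but their costs are at least linear in $\kappa$. Acceleration is compatible with the optimal error [7]–[9], at a cost of $\tilde O(J\sqrt\kappa)$ when applied to full local gradients. For fixed $\alpha>0$, none of these bounds improves in order as workers are added. Without attacks, accelerated variance reduction attains $\tilde O(J+\sqrt\kappa+\sqrt{J\kappa/W})$ [10], [11].

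This raises a question: *How much of the attack-free parallel rate survives a constant fraction of attackers?* For convex sample losses, we show that all of it survives up to an additive term $J^{3/4}(\alpha\kappa)^{1/4}$. Whenever our inner method fails to halve the gradient norm, it produces a test that honest workers pass on average. Convexity makes their sampling noise small in the direction of this test. Each failure therefore uses up part of a limited budget of the attackers.

Several ingredients have precedents. The outer loop is Catalyst [12]. Estimating gradient differences on several time scales follows nested variance reduction [13]. Damping on several time scales appears in aggregated momentum [14], and our frequency-domain argument is in the spirit of [15]. Using the last iterate as the reference point comes from OGM-G [16]. The majority filter adapts [17]. Reputation scores based on data held by the master appear in [18], [19]. Our contributions are the test, the bound on honest noise along it, and the resulting rate.

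## II. Problem Statement

### A. Federated finite sums with Byzantine workers

Among $W$ workers, a fixed unknown set of $B$ is Byzantine, where $1\le B<W/2$ and $\alpha=B/W$. Let $\mathcal H$ be the set of honest workers. Write $\operatorname{av}$ and $\operatorname{rms}$ for the mean and the root mean square over $w\in\mathcal H$. The goal is to find
$$x^*=\arg\min_{x\in\mathbb R^p} f(x),\qquad f=\operatorname{av}f_w,\qquad f_w=\frac1J\sum_{j=1}^Jf_{w,j}.$$
The attackers know all data and all past and current messages, but not future random choices. *Time* is the number of sample gradients evaluated by each honest worker. All honest workers follow the same synchronous schedule.

### B. Robust aggregation of full gradients

Suppose $\operatorname{rms}\|f_w'(x)-f'(x)\|\le\delta$. In time $J$, the master can collect the full local gradients and aggregate them into a vector $G(x)$. We assume it knows a number $\eta>0$ such that always
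$$\|G(x)-f'(x)\|\le\eta,\qquad \eta^2\ge\frac{\alpha}{1-2\alpha}\delta^2.\tag{1}$$

Any $\eta^2\ge\frac{4\alpha}{1-2\alpha}\delta^2$ is attainable by averaging the $W-B$ messages of least variance. Indeed, this set and $\mathcal H$ both have variance at most $\delta^2$ and share at least $W-2B$ members. By Cauchy–Schwarz, both means lie within $\delta\sqrt{B/(W-2B)}$ of the mean of the intersection. A computationally efficient choice is nearest neighbor mixing followed by the geometric median, which gives $\eta^2=O(\alpha C_\alpha^2\delta^2)$ [3].

### C. Impact of noise on parallel speedup

Averaging divides independent sampling noise by $\sqrt W$. A robust rule applied to one round does not, because the attackers can all shift their messages by one standard deviation in the same direction. We therefore use $G$ only to verify progress. Between verifications we average, and we charge failures to the workers that caused them.

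## III. Algorithm Development

The constants $\mu,L,L_-$ are those of Assumption 1 below, with $L_-=0$ for convex losses. Let $C_0=10^8$, and let $\epsilon$ be a small parameter fixed in Section IV. Set
$$\lambda=\max\Big\{\mu,\ L_-,\ \frac L{J^2},\ \frac L{JW},\ \sqrt{\frac{\alpha L\mu}J}\Big\}\le L.$$
Let $n=2^I$ be the least power of two with $n\ge\epsilon^{-1}\sqrt{L/\lambda}$, and put
$$T=4(I+1)n,\qquad\rho=1-1/T,\qquad A_t=\epsilon\lambda T\rho^{-t}\quad(t\in\mathbb Z).$$
Let $N$ be the least integer with $A_N\ge LT$. The remaining parameters are
$$Q=\epsilon^{-5}J,\quad c=\epsilon^2\sqrt\alpha,\quad R=\epsilon^{-7}\Big(\sqrt{\tfrac{L}{\alpha J\lambda}}+\tfrac1\alpha\Big),\quad\Gamma=\epsilon^{-2}R,\quad M=\lceil10^5\alpha\Gamma\rceil.$$

Given a center $y$, let $F_{w,j}=f_{w,j}+\frac\lambda2\|\cdot-y\|^2$, define $F_w$ and $F$ likewise, and let $\hat F'(x)=G(x)+\lambda(x-y)$.

A *run* starts at a point $z_0$ with $\zeta:=\|\hat F'(z_0)\|\ge C_0\eta$ and tries to halve this residual. It has iterates $z_t$, query points $x_t$ and velocities $v_t$. For $t\le0$ we set $x_t=z_t=z_0$ and $v_t=0$.

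### A. Multiscale variance reduction and momentum

A *block* is a pair $\iota=(i,l)$ of integers with $0\le i\le I$ and $1\le l2^i\le N$, or one of $(I,0)$ and $(I,-1)$. It has weight $\nu_\iota=2^i/n$, due time $t_\iota=\max\{1,l2^i\}$, window $\mathcal I_\iota=((l-4)2^i,l2^i]$, and hat function
$$\phi_\iota(t)=\max\{0,\,1-|(t+1)2^{-i}-l-1|\}.$$
For worker $w$, let $\bar g_{i,l}$ be the mean of $F_w'(x_s)$ over $s\in((l-1)2^i,l2^i]$. Define $d_{w\iota}=\bar g_{I,l}$ if $i=I$, and otherwise
$$d_{w\iota}=\bar g_{i,l}-\tfrac12\big(\bar g_{i+1,\lfloor(l-1)/2\rfloor}+\bar g_{i+1,\lceil(l-1)/2\rceil}\big).$$
Consider the piecewise linear functions $g^{(i)}=\sum_{l\in\mathbb Z}\bar g_{i,l}\phi_{i,l}$. For $i<I$, the $d_{w\iota}$ are the nodal values of $g^{(i)}-g^{(i+1)}$, and these values vanish for $l\le0$. Since $g^{(0)}(t)=F_w'(x_t)$, telescoping gives
$$F_w'(x_t)=\sum_{\iota:\,t_\iota\le t}\phi_\iota(t)d_{w\iota}\qquad(1\le t\le N).\tag{2}$$

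At step $t_\iota$, an honest worker sends an unbiased estimate $m_{w\iota}$ of $d_{w\iota}$. It is the mean of $Q_\iota=\lceil\nu_\iota Q\rceil$ fresh independent terms.

- For $i<I$, a term is $F'_{w,j}(x_s)-F'_{w,j}(x_{s'})$. The index $j$ is uniform, and $s,s'$ are drawn independently from the two distributions that define $d_{w\iota}$.
- For $i=I$, a term is $F'_{w,j}(x_s)$ with $s$ uniform in $((l-1)n,ln]$. Each $j$ is used exactly $Q/J$ times.

Every sampled time lies in $\mathcal I_\iota$ and takes each value with probability at most $2^{-i}$.

The momentum recursion uses the causal operator
$$(\mathcal Mv)_t=v_t+\sum_{i=0}^In2^{-i}(v_t-v_{t-2^i}).$$
On square-summable sequences, it defines the shift-invariant norm
$$\|v\|_*^2:=\sum_t\langle(\mathcal Mv)_t,v_t\rangle=\sum_t\|v_t\|^2+\frac12\sum_{i,t}n2^{-i}\|v_t-v_{t-2^i}\|^2 .$$

### B. Scores from cyclic monotonicity

The *test* at step $\tau$ uses nonnegative arrays $\Pi=(\Pi_{r,t})_{r,t\le\tau}$. Call an array *balanced* if each row sum equals the corresponding column sum. Define $a[\Pi]_t=\sum_r\Pi_{r,t}(z_t-z_r)$.

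For $s<\tau$, let $\mathsf C^s$ be the cycle with ones at $(\tau,s)$ and at $(t-1,t)$ for $s<t\le\tau$. We use the balanced arrays
$$\Pi^0=\sum_{s<\tau}\frac{A_s}T\mathsf C^s,\qquad \Pi=\Pi^0+\sum_{s<\tau}\frac{A_s}{\tau-s}\mathsf C^s+\Big(\frac{A_{\min(r,t)}}{\max\{1,(r-t)^2\}}\Big)_{r,t}.$$
Given a reference point $u$, put, for $t\le\tau$,
$$a_t=a[\Pi^0]_t+\frac{A_t}T(z_\tau-u),\qquad a'_t=a[\Pi]_t,\qquad h_t=\frac{a_t+\epsilon a'_t}{T\zeta^2},$$
and let $H_\iota=\sum_{t=1}^\tau\phi_\iota(t)h_t$.

Algorithm 1 *accepts* a set of workers at each step. Let $\pi_{w\iota}$ indicate that $w$ was accepted at step $t_\iota$, and let $\hat d_\iota$ be the mean of the accepted messages for block $\iota$. Summing over the blocks due by step $\tau$, define
$$X_{w\iota}=\pi_{w\iota}\langle m_{w\iota}-\hat d_\iota,H_\iota\rangle,\qquad P_w=\sum_\iota|X_{w\iota}|,\qquad\bar P=\frac1W\sum_{w=1}^WP_w.$$
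The *score* of an active worker is
$$S_w=\sum_\iota X_{w\iota}+c(\bar P-P_w).\tag{3}$$
Inactive workers score zero, but continue to answer queries.

### C. The cyclic monotonicity scoring (CMS) method

Let $\mathcal E=N^2\zeta^2/T$ and $\bar v=\sqrt{2\mathcal E/n}$.

**Algorithm 1 (one run).** For $t=1,\dots,N$:

1. Broadcast $x_t=z_{t-1}+v_{t-1}/A_{t-1}$ and collect the messages due at $t$.
2. Accept each active $w$ for which $\sum_{t_\iota\le t}\nu_\iota\|m_{w\iota}-m_{w'\iota}\|\le R\zeta$ holds for more than $W/2$ workers $w'$. If at most $W/2$ workers are accepted, *fail* with all scores zero.
3. Let $\hat g_t=\sum_\iota\phi_\iota(t)\hat d_\iota$, and let $\tilde g_t$ be its projection onto the centered ball of radius $4n\bar v$. Solve $(\mathcal Mv)_t=-\tilde g_t$ for $v_t$, and set $z_t=z_{t-1}+v_t/A_{t-1}$.
4. Compute the test with $\tau=t$ and $u=z_t$. If $\|v\mathbb 1_{(-\infty,t]}\|_*^2\ge\mathcal E$ or $\bar P\ge1/(c\epsilon)$, *fail* and return the scores (3).

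After step $N$, evaluate $\hat F'(z_N)$. If its norm is at most $\zeta/2$, *succeed* and return $z_N$ with the last scores. Otherwise *fail* and return the scores for $\tau=N$ and
$$u=z_N-\frac{T\zeta}{8A_N}\,\frac{\hat F'(z_N)}{\|\hat F'(z_N)\|}.\tag{4}$$

**Algorithm 2 (CMS).** Each worker has a balance $C_w$, initially zero, and is *active* when $C_w>-\Gamma$. After every run, the scores are added to the balances. After every $M$ runs, all balances are reset to zero.

Let $q=\sqrt{\mu/(\mu+\lambda)}$ and $x^{-1}=x^0$. For $k=0,1,\dots$:

1. Set $y=x^k+\frac{1-q}{1+q}(x^k-x^{k-1})$, $z=y$ and $\zeta_0=\|\hat F'(y)\|$.
2. While the stored residual $\|\hat F'(z)\|$ exceeds $\max\{C_0\eta,\ \mu\zeta_0/(12L)\}$, perform a run from $z$. If it succeeds, replace $z$ by its output.
3. Set $x^{k+1}=z$.

## IV. Theoretical Analysis

**Assumption 1** (Strong convexity and smoothness). The function $f$ is $\mu$-strongly convex. Every honest $f_{w,j}$ has an $L$-Lipschitz gradient, and $f_{w,j}+\frac{L_-}2\|\cdot\|^2$ is convex for a given $L_-\in[0,L]$. We write $\kappa=L/\mu$.

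**Assumption 2** (Bounded outer variation). For all $x$, $\operatorname{rms}\|f_w'(x)-f'(x)\|\le\delta$.

With $L_-=L$ these are the hypotheses used in [1], whose proof applies the Lipschitz bound to each summand. As there, the inner variation need not be bounded. Each $F_{w,j}$ is convex and $2L$-smooth, and $F$ is $\lambda$-strongly convex.

We write $X\lesssim Y$ if $X\le(C\,C_\alpha\log(JW/\epsilon))^CY$ for an absolute constant $C$, and $X=\mathcal O(Y)$ if $|X|\lesssim Y$. Finitely many such bounds occur below. We take $1/\epsilon$ to be an integer so large that every hidden factor, and also $C_0/(1-2\alpha)$, is at most $\epsilon^{-1/2}$. A fixed polynomial in $C_\alpha\log(2JW)$ suffices. The definitions give
$$n\le T\le N\lesssim n,\quad\sum_\iota\nu_\iota\lesssim1,\quad\zeta\le\bar v\lesssim\zeta,\quad L\le\epsilon A_0n,\quad\delta/\zeta\le\alpha^{-1/2}.$$
Also, each time lies in at most $4(I+1)$ windows, and $A_t$ changes by a bounded factor over $O(n)$ steps.

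### A. Importance of convexity for the scores

Let $D_w(z,x)=F_w(z)-F_w(x)-\langle F_w'(x),z-x\rangle\ge0$, and define $D_{w,j}$ likewise. For a test at step $\tau$, let
$$\mathcal X_w=\sum_{t=1}^\tau\langle F_w'(x_t)-\hat g_t,h_t\rangle,\qquad\Lambda_w=\frac1{T\zeta^2}\sum_{r,t}\Pi_{r,t}D_w(z_r,x_t),$$
$$\beta=\frac{A_0\|z_0-u\|}{T\zeta},\qquad\Xi_w=\Xi_w(\tau)=\frac1{n\zeta}\sum_{s=-5n}^\tau\|f_w'(x_s)-f'(x_s)\|.$$
Write $\mathcal X=\operatorname{av}\mathcal X_w$ and $\Lambda=\operatorname{av}\Lambda_w$. Minkowski's inequality gives $\operatorname{rms}\Xi_w\lesssim\delta/\zeta$. Let $\mathbb 1_*$ indicate that the threshold $\mathcal E$ has been reached or that $u$ is given by (4).

**Lemma 1** (Failures are visible). *For every test and arbitrary messages, there are numbers $\chi_w$ with $\operatorname{av}\chi_w=0$ and $\operatorname{rms}\chi_w\le(\frac12+\beta)\delta/\zeta$ such that*
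$$\mathcal X_w\ge\tfrac1{50}\mathbb 1_*+\beta+\epsilon\Lambda+\chi_w-\mathcal O(\epsilon)\qquad(w\in\mathcal H).\tag{5}$$
*Moreover, $\|H_\iota\|\lesssim\nu_\iota/\zeta$, $|\mathcal X_w-\mathcal X|\lesssim\Xi_w$ and $\Lambda_w\lesssim1+\Lambda+\Xi_w$.*

Let $\xi_{w\iota}=m_{w\iota}-d_{w\iota}$, and let $\mathbb E_\iota$ be the expectation given the history before step $t_\iota$. For a fixed vector $h$, put $\psi_{w\iota}(h)=\mathbb E_\iota|\langle\xi_{w\iota},h\rangle|$.

**Lemma 2** (Noise along the test). *For every test and every honest $w$, $\sum_\iota\psi_{w\iota}(H_\iota)\lesssim1+\Lambda_w$.*

A bound through Euclidean norms would lose a factor $\sqrt{L/(J\lambda)}$ here. Avoiding this loss makes the second moment of an honest score linear in its range $R$, rather than quadratic. This is what produces the exponent $1/4$.

### B. Convergence of CMS and comparison with earlier methods

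In the following, $\tilde O$ hides a fixed power of $C_\alpha\log(2JW\kappa)$. Nothing depends on the dimension.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (1), against any attack, the iterates of CMS almost surely satisfy*
$$\|x^k-x^*\|^2\le(1-q/4)^{2k}\Delta_1+\Delta_2,$$
*where $\Delta_1=8\kappa\|x^0-x^*\|^2$ and $\Delta_2=C\eta^2/\mu^2$ for an absolute constant $C$. The expected time of the first $k$ iterations is $\tilde O(J(k+1/q))$.*

*Consequently, with $\ell=\log(2+\mu\|x^0-x^*\|/\eta)$, squared error $2\Delta_2$ is reached in expected time*
$$\tilde O\Big(J+\sqrt\kappa+\sqrt{\frac{J\kappa}W}+J^{3/4}(\alpha\kappa)^{1/4}+J\sqrt{\frac{L_-}\mu}\Big)\,\ell$$
*and in $\tilde O(\sqrt\kappa)\,\ell$ expected communication rounds.*

With the first rule of Section II-B, $\Delta_2=O(\frac\alpha{1-2\alpha}\delta^2/\mu^2)$, which matches the lower bound of [4]. If $\delta=0$, every $\eta>0$ is admissible, so any accuracy can be reached.

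The table compares times for convex losses, omitting logarithms and powers of $C_\alpha$. The last column is the example $W=J$, $\kappa=J^3$ with fixed $\alpha$. The second and third rows are as stated in [6], for identical local data.

| Method | Time | Example |
|---|---|---|
| Byrd-SAGA [1] | $J^2\kappa^2$ | $J^8$ |
| BR-LSVRG [6] | $J+\kappa+\sqrt\alpha\,\kappa^2+\kappa\sqrt{\alpha J}$ | $J^6$ |
| Byz-VR-MARINA [5], batch size $b$ | $J+b\kappa+\kappa\sqrt{J/W}+\kappa J\sqrt{\alpha/b}$ | $J^{11/3}$ |
| Accelerated full gradients [8], [9] | $J\sqrt\kappa$ | $J^{5/2}$ |
| Local Katyusha [10], then one geometric median (needs strongly convex $f_w$) | $J+\sqrt{J\kappa}$ | $J^2$ |
| **CMS** | $J+\sqrt\kappa+\sqrt{J\kappa/W}+J^{3/4}(\alpha\kappa)^{1/4}$ | $J^{3/2}$ |

The last row is never larger in order than any other. It equals the attack-free rate whenever $\kappa\le J/\alpha$ or $\kappa\ge\alpha J\min\{W,J\}^2$.

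**Remark 1.** We do not prove that the term $J^{3/4}(\alpha\kappa)^{1/4}$ is necessary. For $L_-=L$, the theorem gives $\tilde O(J\sqrt\kappa)$, which improves on [1] but only matches [8], [9]. Unlike Byrd-SAGA, CMS needs a bound on $\delta$. Its constants and logarithmic factors are large, and we make no claim about practical performance.

## V. Conclusions

For convex sample losses, the accelerated parallel rate of federated finite-sum optimization survives any fixed Byzantine fraction below one half, up to logarithms and an additive delay of order $J^{3/4}(\alpha\kappa)^{1/4}$. The learning error remains order-optimal. Whether this delay can be removed is open.

## Appendix A. Proof of Lemma 1

Extend $v$, $a$ and $a'$ by zero beyond $\tau$.

**The operator.** The symbol of $\mathcal M$ at frequency $|\vartheta|\le\pi$ has modulus at most $1+(I+1)n|\vartheta|$. Its real part is $1+\sum_in2^{-i}(1-\cos2^i\vartheta)$, which is at least $(1+n|\vartheta|)/7$. This is clear if $n|\vartheta|<1$. Otherwise, keep one term with $2^i|\vartheta|\in[1,\pi]$. Parseval's identity gives
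$$\Big|\sum_t\langle(\mathcal Mv)_t,a'_t\rangle\Big|\le7(I+1)\|v\|_*\|a'\|_*.\tag{6}$$

**The velocities.** We have $\|v\mathbb 1_{(-\infty,t]}\|_*^2\ge\frac n2\|v_t\|^2$, so $\|v_t\|\le\bar v$ for $t<\tau$. The recursion reads
$$2nv_\tau=-\tilde g_\tau+\sum_in2^{-i}v_{\tau-2^i}.\tag{7}$$
Hence $\|v_\tau\|\le3\bar v$ and $\|v\|_*^2\le\mathcal E+\|\tilde g_\tau\|\|v_\tau\|\le25\mathcal E$. A restriction of $v$ to an interval is a difference of two prefixes, so its $*$-norm is $\mathcal O(\sqrt T\zeta)$. Since $z_t-x_t=(v_t-v_{t-1})/A_{t-1}$, smoothness gives
$$\sum_{t\le\tau}A_tD_w(z_t,x_t)\le\frac{4L}{A_0n}\|v\|_*^2\lesssim\epsilon T\zeta^2.\tag{8}$$

**The test directions.** Call a sequence *tame* if it is a linear combination of shifted interval restrictions of $v$ with total absolute weight $\mathcal O(1)$. We use
$$A_s(z_t-z_s)=\sum_{e=1}^{t-s}\rho^{e-1}v_{s+e}\qquad(s<t\le\tau)$$
to show that the three parts of $a'$ are tame.

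- The first part is $v_t-T^{-1}\sum_{e\ge1}\rho^{e-1}v_{t+e}$, of weight at most 2.
- The second part is
$$v_t\sum_{e\ge1}\frac{\rho^{e-1}}{\tau-t+e}-\sum_{e\ge1}\rho^{e-1}\frac{\mathbb 1_{t\le\tau-e}}{\tau-t}v_{t+e}.$$
For each $e$, the multipliers are monotone on their supports and at most $\rho^{e-1}/e$. They are therefore mixtures of interval indicators, of total weight at most $2\sum_e\rho^{e-1}/e\lesssim1$.
- In the third part, the pairs at distance $e$ contribute weight at most $2\min\{e,T\}/e^2$. These weights sum to $\mathcal O(1)$.

Thus $\|a'\|_*\lesssim\sqrt T\zeta$ and $\|a_t\|+\|a'_t\|\lesssim\zeta$. It follows that $\|h_t\|\lesssim1/(n\zeta)$, which gives the bounds on $H_\iota$ and $\mathcal X_w-\mathcal X$.

**The projection.** Suppose $\tilde g_t\ne\hat g_t$. By (7), the component of $v_t$ along $-\hat g_t$ is at least $\bar v$, so the threshold $\mathcal E$ is reached. Then $t=\tau$, $u=z_\tau$ and $a_\tau=v_\tau$. Since $\epsilon\|a'_\tau\|\le\bar v$, we get $\langle\tilde g_\tau-\hat g_\tau,h_\tau\rangle\ge0$. In all cases, therefore, $\mathcal X_w\ge\mathcal X^0_w+\epsilon\mathcal X'_w$, where
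$$\mathcal X^0_w=\frac1{T\zeta^2}\sum_{t=1}^\tau\langle F_w'(x_t)-\tilde g_t,a_t\rangle$$
and $\mathcal X'_w$ is the same expression with $a'$ in place of $a$.

**The term $\mathcal X'_w$.** Because $\Pi$ is balanced, function values cancel and
$$\sum_{t\le\tau}\langle F_w'(x_t),a'_t\rangle=T\zeta^2\Lambda_w-\sum_{r,t}\Pi_{r,t}D_w(z_t,x_t).$$
Column $t$ of $\Pi$ sums to $\mathcal O(A_t)$, so (8) bounds the last term. Since $\sum_ta'_t=0$, the terms with $t\le0$ on the left total $\mathcal O(T\zeta\|F_w'(z_0)\|)$. Here $\|F'(z_0)\|\le2\zeta$ and $\|F_w'(z_0)\|\le(2+\Xi_w)\zeta$. By (6), the terms with $\tilde g_t$ contribute $\mathcal O(1)$ to $\mathcal X'_w$.

Applying this to $F_w$ and to $F$, with $\mathcal X'=\operatorname{av}\mathcal X'_w$, gives
$$\mathcal X'_w=\Lambda_w+\mathcal O(1+\Xi_w),\qquad\mathcal X'=\Lambda+\mathcal O(1).\tag{9}$$
As $|\mathcal X'_w-\mathcal X'|\lesssim\Xi_w$, the bound on $\Lambda_w$ follows.

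**The term $\mathcal X^0_w$.** Let $b_t=A_t(z_t-u)$ for $t\le\tau$. Then $a_t=b_t-b_{t-1}=v_t+b_t/T$. Apply convexity at $z_{t-1}$ and at $u$, telescope, and use (8):
$$\sum_{t=1}^\tau\langle F_w'(x_t),a_t\rangle\ge A_\tau\big(F_w(z_\tau)-F_w(u)\big)+A_0\big(F_w(u)-F_w(z_0)\big)-\mathcal O(\epsilon T\zeta^2).$$
Write the first two terms as the same expression for $F$ plus $T\zeta^2\chi^0_w$. Then $\operatorname{av}\chi_w^0=0$. Integrating Assumption 2 along the two segments gives $\operatorname{rms}\chi^0_w\le(\frac18+\beta)\delta/\zeta$. By strong convexity,
$$\frac{A_0(F(u)-F(z_0))}{T\zeta^2}\ge\frac{\beta^2}{2\epsilon}-2\beta\ge\beta-5\epsilon.$$

Let $\|a\|$ be the $\ell_2$ norm of the sequence. We have $\sum_{t\le\tau}\langle b_t,a_t\rangle=\frac12(\|b_\tau\|^2+\|a\|^2)$ and $\sum_{t\le\tau}\langle b_t-b_{t-2^i},a_t\rangle\le2^i\|a\|^2$. Since $T=4(I+1)n$,
$$-\sum_{t=1}^\tau\langle\tilde g_t,a_t\rangle=\|a\|_*^2-\frac1T\sum_{t\le\tau}\langle(\mathcal Mb)_t,a_t\rangle\ge\frac12\|a\|_*^2-\frac{\|b_\tau\|^2}{2T}.$$
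It remains to prove
$$A_\tau(F(z_\tau)-F(u))+\frac12\|a\|_*^2-\frac{\|b_\tau\|^2}{2T}\ge\frac{T\zeta^2}{50}\mathbb 1_*.\tag{10}$$

If $u$ is given by (4), then $\|b_N\|=T\zeta/8$ and $\langle F'(z_N),b_N\rangle\ge3T\zeta^2/64$. By smoothness and $A_N\ge LT$, the left side of (10) is at least $(\frac3{64}-\frac1{64}-\frac1{128})T\zeta^2$.

Otherwise $u=z_\tau$, and the left side is $\frac12\|a\|_*^2$. Extend $b$ by zero. For $0\le t\le\tau$ we have $\|b_t\|^2\le N\|a\|^2$, and $b_t=\rho^{-t}b_0$ for $t<0$. Hence $\|b\|_*^2\le(2N^2+n^2)\|a\|^2$ and $\|v\|_*\le(3N/T)\|a\|_*$. If the threshold $\mathcal E$ has been reached, this gives $\frac12\|a\|_*^2\ge T\zeta^2/18$.

This proves (10). Together with (9), it yields (5) with $\chi_w=\chi^0_w+\epsilon(\mathcal X'_w-\mathcal X')$. ∎

## Appendix B. Proof of Lemma 2

Write $\Delta g=F'_{w,j}(x_s)-F'_{w,j}(x_{s'})$, where $j$ is uniform and $s,s'$ are sampled as in block $\iota$. For $i=I$, take $s'$ to be an independent copy of $s$. Jensen's inequality and independence give
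$$\psi_{w\iota}(h)\le2\,\mathbb E_\iota|\langle\Delta g,h\rangle|,\qquad\mathbb E_\iota\|\xi_{w\iota}\|^2\le\mathbb E_\iota\|\Delta g\|^2/Q_\iota.\tag{11}$$
For every point $z$, cocoercivity gives
$$\|\Delta g\|^2\le8L\big(D_{w,j}(z,x_s)+D_{w,j}(z,x_{s'})\big).\tag{12}$$

Blocks with $l\le0$ have no noise. Fix a block with $l\ge1$, so that $\phi=\phi_\iota$ vanishes for $t\le0$. By balance,
$$T\zeta^2H_\iota=\sum_r\omega_rz_r+p_\iota(z_\tau-u),$$
where
$$\omega_r=\sum_t(\Pi^0+\epsilon\Pi)_{r,t}\big(\phi(r)-\phi(t)\big),\qquad p_\iota=\sum_{t\le\tau}\phi(t)\frac{A_t}T,\qquad\sum_r\omega_r=0.$$
We claim that
$$|\omega_r|\lesssim2^i\,\Pi_{r,s}\qquad(r\le\tau,\ s\in\mathcal I_\iota).\tag{13}$$
Note that $\Pi^0\le\Pi$. For $r<\tau$, the entry $\Pi_{r,t}$ is within a factor $\mathcal O(1)$ of $A_{\min(r,t)}/\max\{1,(r-t)^2\}$. For $t<\tau$, we have $\Pi_{\tau,t}=A_t(\frac1T+\frac1{\tau-t}+\frac1{(\tau-t)^2})$. There are three cases.

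- Suppose $|r-s|>12\cdot2^i$. Then $\phi(r)=0$, and every $t$ in the support of $\phi$ has $|t-s|\le6\cdot2^i$. So $\Pi_{r,t}\lesssim\Pi_{r,s}$ for these $t$, and $\sum_t\phi(t)\le2^i$ gives (13).
- Suppose $|r-s|\le12\cdot2^i$ and $r<\tau$. Then $|\omega_r|\lesssim A_r\sum_{e\ge1}\min\{e2^{-i},1\}/e^2\lesssim A_r2^{-i}$, while $A_r4^{-i}\lesssim\Pi_{r,s}$.
- Suppose $|r-s|\le12\cdot2^i$ and $r=\tau$. Then $|\omega_\tau|\lesssim A_\tau$, while $A_\tau2^{-i}\lesssim\Pi_{\tau,s}$.

Because the $\omega_r$ sum to zero,
$$\Big\langle\Delta g,\sum_r\omega_rz_r\Big\rangle=\sum_r\omega_r\big(D_{w,j}(z_r,x_{s'})-D_{w,j}(z_r,x_s)\big).$$
The divergences are nonnegative, and each sampled time has probability at most $2^{-i}$. By (13), the mean absolute value of this expression over $(j,s,s')$ is
$$\mathcal O\Big(\sum_{s\in\mathcal I_\iota}\sum_r\Pi_{r,s}D_w(z_r,x_s)\Big).$$
Summing over blocks gives $\mathcal O(T\zeta^2\Lambda_w)$.

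The term $p_\iota(z_\tau-u)$ occurs only in case (4). There we use $|\langle\Delta g,z_N-u\rangle|\le\|\Delta g\|^2/L+L\|z_N-u\|^2$. Since $p_\iota\lesssim2^i\Pi_{N,s}$ for $s\in\mathcal I_\iota$, inequality (12) with $z=z_N$ bounds the total of the first parts by $\mathcal O(T\zeta^2\Lambda_w)$. Since $\sum_\iota p_\iota\lesssim A_N$, the second parts total $\mathcal O(T\zeta^2)$. ∎

## Appendix C. Lemma 3 and Its Proof

Here and in Appendix D, we condition on the history before a run. We assume that at most a fraction $\Psi_0:=\alpha(1-2\alpha)/8$ of the honest workers is inactive. Put
$$\varsigma=\frac{1-2\alpha}2,\qquad\sigma^2=\frac L{\epsilon\lambda Q}\le\epsilon^4W,\qquad K=\frac{\epsilon^{-6}}\alpha,$$
$$V_w(t)=\frac{\epsilon\lambda}{LJ\zeta^2}\sum_j\sum_{-5n\le s<s'\le t}\frac{\|F'_{w,j}(x_s)-F'_{w,j}(x_{s'})\|^2}{(s-s')^2}.$$
Call an honest worker *light* at step $t$ if $V_w(t)+\Xi_w(t)\le K$, and *heavy* otherwise. This is determined before the samples of step $t$ are drawn, and a heavy worker stays heavy.

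**Lemma 3.** *There is an event $\Omega$ with $\Pr(\Omega^c)\le\epsilon/(\Gamma N^2)$ on which the following holds at every step of the run. The heavy fraction of $\mathcal H$ is $\mathcal O(\epsilon^4\alpha)$. The active light workers number at least $(1+\varsigma)W/2$, and all of them are accepted.*

*Proof.* **Variance bounds.** By (12) with $z=z_s$, we have $V_w(\tau)\lesssim\Lambda_w$. Consecutive query points are $\mathcal O(\zeta/A_0)$ apart, and $L\le A_0T$. Smoothness therefore gives
$$V_w(\tau+1)\lesssim1+V_w(\tau)\lesssim1+\Lambda_w,\qquad V_w(t)\lesssim N^2.\tag{14}$$
Let $V_{w\iota}$ be the part of $V_w$ coming from pairs in $\mathcal I_\iota$. By (11),
$$\nu_\iota\mathbb E_\iota\|\xi_{w\iota}\|^2\lesssim\sigma^2\zeta^2V_{w\iota},\qquad\sum_{t_\iota\le t}V_{w\iota}\lesssim V_w(t).\tag{15}$$

We also need a bound on single samples. Any sequence $(g_s)$ on a window satisfies
$$\|g_s-g_{s'}\|^2\lesssim\sum_{r<r'}\frac{\|g_r-g_{r'}\|^2}{(r-r')^2}.$$
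To see this, join the window to $\{s\}$ and to $\{s'\}$ by $O(I)$ successive halvings. By Jensen's inequality, the squared difference of two consecutive interval means is at most four times the sum on the right. For $g_s=F'_{w,j}(x_s)$, that sum is at most $JQ\sigma^2\zeta^2V_w(t_\iota)$. As $J\le Q$, each sample contributes a vector of norm $\mathcal O(\sigma\zeta\sqrt{V_w(t_\iota)})$ to $\nu_\iota\xi_{w\iota}$.

**Concentration.** For fixed $\theta\in\mathbb R^{\mathcal H}$ and each block sampled in the run, let
$$y_\iota=\zeta^{-1}\Big\|\sum_{w\text{ light at }t_\iota}\theta_w\xi_{w\iota}\Big\|.$$
By (15), $\sum_\iota\nu_\iota\mathbb E_\iota y_\iota^2\lesssim\sigma^2K\|\theta\|^2$ surely. Cauchy–Schwarz gives $\sum_\iota\nu_\iota\mathbb E_\iota y_\iota\lesssim\sigma\sqrt K\|\theta\|$.

Revealing the samples one at a time expresses $\sum_\iota\nu_\iota(y_\iota-\mathbb E_\iota y_\iota)$ as a martingale. The norm is 1-Lipschitz, so the increments are $\mathcal O(\sigma\sqrt K\|\theta\|)$ and the total conditional variance is at most $\sum_\iota\nu_\iota^2\mathbb E_\iota y_\iota^2$.

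Freedman's inequality [20] states that a martingale with increments at most $b$ and total conditional variance at most $V$ exceeds $\sqrt{2Vx}+bx$ with probability at most $\exp(-x)$. Taking $x=\log(2W\Gamma N^2/\epsilon)\lesssim1$, we obtain, except with that probability,
$$\sum_\iota\nu_\iota y_\iota\lesssim\sigma\sqrt K\|\theta\|.\tag{16}$$
Let $\Omega$ be the event that (16) holds for all coordinate vectors $\theta$ and for $\theta=W^{-1}\mathbb 1_{\text{active}}$.

**Induction on the step.** Work on $\Omega$. At step 1 we have $V_w=0$, so the bound on the heavy fraction follows from Chebyshev's inequality.

Suppose that bound holds through step $\tau$. The heavy fraction is then at most $\Psi_0$, so the active light workers number at least $(1-\alpha-2\Psi_0)W\ge(1+\varsigma)W/2$. With $d_\iota=\operatorname{av}d_{w\iota}$, the definitions give
$$\sum_\iota\nu_\iota\|d_{w\iota}-d_\iota\|\lesssim\zeta\Xi_w.\tag{17}$$
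By (16) and (17), the cumulative distance between two light workers is $\mathcal O((\sigma\sqrt K+K)\zeta)$, which is at most $R\zeta$. So all active light workers are accepted.

Let $U_\iota=\langle d_\iota-\hat d_\iota,H_\iota\rangle$ and $U=\sum_\iota|U_\iota|$. For honest $w$,
$$X_{w\iota}=\pi_{w\iota}\big(U_\iota+\langle d_{w\iota}-d_\iota+\xi_{w\iota},H_\iota\rangle\big).\tag{18}$$
For each block, sum (18) over the active workers that are light at $t_\iota$. Taking absolute values and using (16) and (17) gives
$$\bar P\ge U/2-\mathcal O\big(\sigma\sqrt{K/W}+\alpha^{-1/2}\big).$$
If the run continues, then $\bar P<\epsilon^{-3}\alpha^{-1/2}$, and so $U\lesssim\epsilon^{-3}\alpha^{-1/2}$. By (2), $\mathcal X=\sum_\iota U_\iota\le U$. Averaging (5) then gives $\Lambda\lesssim\epsilon^{-4}\alpha^{-1/2}$. By (14) and Lemma 1,
$$\operatorname{rms}\big(V_w(\tau+1)+\Xi_w(\tau+1)\big)\lesssim\epsilon^{-4}\alpha^{-1/2}.$$
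Chebyshev's inequality bounds the heavy fraction at step $\tau+1$ by $\mathcal O(\epsilon^4\alpha)$. The hidden factor does not grow with $\tau$, because the induction hypothesis entered only through the bound $\Psi_0$. ∎

## Appendix D. Lemma 4 and Its Proof

Let $\gamma=2(1-2\alpha)/C_0$.

**Lemma 4.** *The scores of a run always satisfy $|S_w|\le\Gamma$ and $\sum_{w=1}^WS_w\le0$. There is a bounded random variable $\mathcal G\ge\frac1{100}\mathbb 1_{\{\text{the run fails}\}}$ such that, with $\mathsf g=1+\mathbb E\mathcal G$,*
$$\mathbb E\operatorname{av}S_w^2\le\gamma\Gamma\mathsf g,\qquad\mathbb E\operatorname{av}(\theta_wS_w)\ge(\operatorname{av}\theta_w)\,\mathbb E\mathcal G-\gamma\mathsf g.\tag{19}$$
*The second bound holds for all fixed $\theta\in[0,1]^{\mathcal H}$ that vanish on inactive workers and have variance at most $\Psi_0$ over $\mathcal H$.*

*Proof.* **Range.** The accepted sets decrease with time. Two workers accepted at the same step have a common neighbor, so their cumulative distance is at most $2R\zeta$. Thus
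$$\sum_\iota\pi_{w\iota}\nu_\iota\|m_{w\iota}-\hat d_\iota\|\le\frac2W\sum_{w'}\sum_\iota\pi_{w\iota}\pi_{w'\iota}\nu_\iota\|m_{w\iota}-m_{w'\iota}\|\le4R\zeta.$$
Hence $P_w\lesssim R$ and $|S_w|\lesssim R$, so $|S_w|\le\Gamma$. The scores sum to at most zero because $\sum_wX_{w\iota}=0$ and at most $W$ workers are active.

**The gain.** Set $\mathcal G=1$ on $\Omega^c$. On $\Omega$, consider the test whose scores are returned, and set
$$\mathcal G=\tfrac12\big(\tfrac1{50}\mathbb 1_*+\beta+\epsilon\Lambda\big)+\epsilon|\mathcal X|+\tfrac12c\varsigma\bar P.$$
A failure on $\Omega$ has $\mathbb 1_*=1$ or $\bar P\ge1/(c\epsilon)$, and in both cases $\mathcal G\ge1/100$.

Write $\mathcal X_w=(1-\epsilon)\mathcal X_w+\epsilon\mathcal X+\epsilon(\mathcal X_w-\mathcal X)$. Apply (5) to the first term, and note that (5) also gives $\mathcal X\ge|\mathcal X|-\mathcal O(\epsilon)$. We obtain
$$\mathcal X_w+\tfrac12c\varsigma\bar P\ge\mathcal G+\chi'_w-\mathcal O(\epsilon),\tag{20}$$
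where $\operatorname{av}\chi'_w=0$ and $\operatorname{rms}\chi'_w\le2(1+\mathcal G)\delta/\zeta$.

Let $Z_w=\sum_\iota|\langle\xi_{w\iota},H_\iota\rangle|$, and let $Z_w^{\rm h}$ be the part of this sum over the blocks at which $w$ is heavy. Put
$$Y_w=\sum_\iota|\langle m_{w\iota}-d_\iota,H_\iota\rangle|\le Z_w+\mathcal O(\Xi_w).$$
Since $\sum_wX_{w\iota}=0$, we have $\sum_w|X_{w\iota}|\ge2|\sum_{w\in\mathcal H}X_{w\iota}|$. Lemma 3 and (18) give
$$\bar P\ge(1+\varsigma)U-2\operatorname{av}Y_w.\tag{21}$$
In particular $U$, and hence $\mathcal G$, is bounded. As $P_w\le U+Y_w$, we also get $\bar P-P_w\ge\frac\varsigma2\bar P-2\operatorname{av}Y_w-Y_w$.

An active honest worker is rejected only when it is heavy. By (2) and (18),
$$\Big|\sum_\iota X_{w\iota}-\mathcal X_w-\sum_\iota\langle\xi_{w\iota},H_\iota\rangle\Big|\lesssim\mathcal L_w:=\mathbb 1_{\{w\text{ heavy at }\tau\}}(U+\Xi_w)+Z^{\rm h}_w.\tag{22}$$
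Combining these bounds, every active honest worker satisfies, on $\Omega$,
$$S_w\ge\mathcal G+\chi'_w+\sum_\iota\langle\xi_{w\iota},H_\iota\rangle-\mathcal O\big(\epsilon+\mathcal L_w+cY_w+c\operatorname{av}Y_w\big).\tag{23}$$

**The error terms.** Write $\mathbb E_\Omega$ for the expectation restricted to $\Omega$. On $\Omega$ we have $\Lambda+|\mathcal X|\lesssim\mathcal G/\epsilon$ and $\bar P\lesssim\mathcal G/c$. By (14), the final values of $V_w$ satisfy $\mathbb E\operatorname{av}V_w\lesssim\mathsf g/\epsilon$.

Let $s_\iota^2=|\mathcal H|^{-1}\operatorname{av}\mathbb E_\iota\|\xi_{w\iota}\|^2$. By (15) and Cauchy–Schwarz, summing over the sampled blocks,
$$\mathbb E\sum_\iota\frac{\nu_\iota s_\iota}\zeta\lesssim\frac\sigma{\sqrt W}\sqrt{\mathsf g/\epsilon}\le\epsilon\mathsf g.\tag{24}$$
The honest noises in a block are conditionally independent and centered, so $\mathbb E_\iota\|\operatorname{av}\theta_w\xi_{w\iota}\|\le s_\iota$. Since $\|H_\iota\|\lesssim\nu_\iota/\zeta$, the weighted average of the noise sum in (23) has mean absolute value $\mathcal O(\epsilon\mathsf g)$.

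The vectors $H_\iota$ depend on the noise, so Lemma 2 must be combined with a uniform bound. For any set $\mathcal S\subseteq\mathcal H$ determined before step $t_\iota$, symmetrization and the contraction principle [21] give
$$\mathbb E_\iota\sup_{\|h\|\le1}\operatorname{av}\Big[\mathbb 1_{\mathcal S}(w)\big(|\langle\xi_{w\iota},h\rangle|-\psi_{w\iota}(h)\big)\Big]\le4s_\iota.$$
Apply this first to $\mathcal S=\mathcal H$, and then to the heavy set. Lemmas 1–3, (24) and Cauchy–Schwarz give
$$\mathbb E_\Omega\operatorname{av}Z_w\lesssim\mathsf g/\epsilon,$$
$$\mathbb E_\Omega\operatorname{av}Z_w^{\rm h}\lesssim\mathbb E_\Omega\operatorname{av}\big[\mathbb 1_{\rm heavy}(1+\Lambda+\Xi_w)\big]+\epsilon\mathsf g\lesssim\epsilon\mathsf g.$$
Consequently $c\,\mathbb E_\Omega\operatorname{av}Y_w\lesssim\epsilon\mathsf g$, and (21) gives $\mathbb E_\Omega U\lesssim\mathsf g/c$. The heavy fraction is $\mathcal O(\epsilon^4\alpha)$, so $\mathbb E_\Omega\operatorname{av}\mathcal L_w\lesssim\epsilon\mathsf g$.

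Finally, by (1) and $\zeta\ge C_0\eta$,
$$|\operatorname{av}\theta_w\chi'_w|\le2\sqrt{\Psi_0}\,(1+\mathcal G)\delta/\zeta\le\tfrac\gamma2(1+\mathcal G).$$
The event $\Omega^c$ contributes $O(\epsilon)$. All the $\mathcal O(\epsilon\mathsf g)$ terms together are at most $\gamma\mathsf g/2$. This proves the second bound in (19).

**Second moment.** On $\Omega$, (22) gives $|S_w|\lesssim\Theta_w+\Xi_w$, where
$$\Theta_w=|\mathcal X|+Z_w+\mathcal L_w+c(\bar P+U),\qquad\mathbb E_\Omega\operatorname{av}\Theta_w\lesssim\mathsf g/\epsilon.$$
Since also $|S_w|\lesssim R$, we have $S_w^2\lesssim R\Theta_w+\Xi_w^2$. Moreover $\operatorname{av}\Xi_w^2\lesssim1/\alpha\le R$, and $\Omega^c$ contributes at most $\epsilon\Gamma$. Hence $\mathbb E\operatorname{av}S_w^2\lesssim R\mathsf g/\epsilon=\epsilon\Gamma\mathsf g$, which gives the first bound in (19). ∎

## Appendix E. Proof of Theorem 1

**Number of runs.** Consider one period of $M$ runs between resets, cut short if the first $k$ outer iterations are completed. With $x_-=\max\{0,-x\}$, let $\Psi=\operatorname{av}(C_w)_-^2/\Gamma^2$. The inactive fraction of $\mathcal H$ is at most $\Psi$.

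Stop the period as soon as $\Psi>\Psi_0$. Lemma 4 applies to every run up to this stopping time. Let $\mathsf G$ be the expected sum of their gains $\mathcal G$.

The balances sum to at most zero, and each is at least $-2\Gamma$. Hence $\operatorname{av}C_w\le2B\Gamma/(W-B)\le4\alpha\Gamma$. Summing (19) over the runs with $\theta=\mathbb 1_{\text{active}}$ gives
$$4\alpha\Gamma\ge\tfrac12\mathsf G-\gamma(M+\mathsf G),$$
so $\mathsf G\le10^{-3}M$. The expected number of failures up to the stopping time is therefore at most $M/10$.

Next, use $(C+S)_-^2\le C_-^2-2C_-S+S^2$. Apply (19) with $\theta_w=(C_w)_-/\Gamma$ on active workers; these weights have variance at most $\Psi\le\Psi_0$. At the stopping time,
$$\mathbb E\Psi\le\frac{3\gamma}\Gamma(M+\mathsf G)\le12\cdot10^5\,\gamma\alpha\le\Psi_0/5.$$
By two applications of Markov's inequality, with probability at least $3/5$ the potential never exceeds $\Psi_0$ and at most $M/2$ runs of the period fail. This holds conditionally on any earlier history.

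The first $k$ outer iterations need at most $k'=k\lceil\log_2(12\kappa)\rceil$ successful runs. Their expected number of runs is thus at most
$$\tfrac53M\lceil2k'/M\rceil\le4(k'+M).$$

**Cost.** A run uses at most $N+1=\tilde O(\sqrt{L/\lambda})$ rounds. Its time is $\mathcal O(N+Q)=\tilde O(J)$, because $\lambda\ge L/J^2$. Since $\lambda^2\ge\alpha L\mu/J$,
$$M=\tilde O\Big(1+\sqrt{\alpha L/(J\lambda)}\Big)=\tilde O\big(\sqrt{\lambda/\mu}\big)=\tilde O(1/q).$$
The expected time is therefore $\tilde O(J(k+1/q))$.

**Convergence.** The Moreau envelope $f_\lambda(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$ has minimizer $x^*$. It is $\lambda$-smooth and $\mu_\lambda$-strongly convex, with $\mu_\lambda=q^2\lambda\ge\mu/2$. Let $\tilde x^k=x^{k-1}+(x^k-x^{k-1})/q$ and
$$\Phi_k=f_\lambda(x^k)-f_\lambda(x^*)+\frac{\mu_\lambda}2\|\tilde x^k-x^*\|^2.$$
The center at iteration $k$ is $y=(x^k+q\tilde x^k)/(1+q)$. The standard potential inequality for Nesterov's method [22] states that the exact step $x^{k+1}=y-f_\lambda'(y)/\lambda$ gives $\Phi_{k+1}\le(1-q)\Phi_k$. This exact step is the minimizer of $F$.

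The computed point is within $\|F'(x^{k+1})\|/\lambda$ of that minimizer. The square root of each of the two terms of $\Phi_{k+1}$ is $\sqrt{\lambda/2}$-Lipschitz in $x^{k+1}$. Therefore
$$\sqrt{\Phi_{k+1}}\le(1-q/2)\sqrt{\Phi_k}+\|F'(x^{k+1})\|/\sqrt\lambda.$$
The stopping rule and (1) give $\|F'(x^{k+1})\|\le(C_0+2)\eta+\mu\|y-x^*\|/12$. Also $\|y-x^*\|\le\sqrt{2\Phi_k/\mu_\lambda}$. It follows that
$$\sqrt{\Phi_{k+1}}\le(1-q/4)\sqrt{\Phi_k}+(C_0+2)\eta/\sqrt\lambda.$$
Unroll this recursion, and use $\Phi_0\le\lambda\|x^0-x^*\|^2$ and $\|x^k-x^*\|^2\le2\Phi_k/\mu_\lambda$. This proves the error bound with $C=256(C_0+2)^2$.

The first term of the error bound is at most $\Delta_2$ after $k=O(q^{-1}(\ell+\log\kappa))$ iterations. Substituting the definition of $\lambda$ into $J/q=O(J\sqrt{\lambda/\mu})$ gives the stated time, and $q^{-1}\sqrt{L/\lambda}=O(\sqrt\kappa)$ gives the number of rounds. ∎
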